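# The Constant in Fermat's Principle in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest path through a random sample, when a hop costs the $d$-th power of its length, estimates a density-weighted geodesic distance up to an unknown factor $c_{d,D}$. This factor is the time constant of Euclidean first-passage percolation in dimension $D$. We bound it from below by an explicit mean-field value and, for every $d>1$, find the exact asymptotic size of the gap as $D\to\infty$. For $d=2$ the result reads
$$c_{2,D}=\sqrt{\frac{2D}{\pi e}}\left(1+\frac{\pi^2+o(1)}{(D\log D)^2}\right).$$
The correction is of Brunet–Derrida type, although the model has no cutoff or population size. We also find the leading bias of the estimator at finite distances.

## 1 Introduction

Sapienza et al. (2018) proposed the $d$-distance for high-dimensional, nonuniform data. They conjectured that it obeys Fermat's principle: after rescaling, it converges to a constant $c_{d,D}$ times a weighted geodesic distance. This convergence is known in several settings, Hwang et al. (2016); Groisman et al. (2022); Fernández et al. (2023), and there are error bounds in fixed dimension, Little et al. (2022); García Trillos et al. (2024). These works leave the constant undetermined, so they recover the weighted distance only up to scale.

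The constant is the time constant of the first-passage model of Howard & Newman (1997). Evaluating time constants is one of the oldest problems of first-passage percolation, and high dimension is a classical place to try. On $\mathbb Z^D$ the leading order is known along an axis, Kesten (1986); Dhar (1988); Auffinger & Tang (2025), and along the diagonal, Martinsson (2018). At that order the answer is a mean-field one, obtained by counting paths as if they did not interact. High-dimensional Poisson processes likewise resemble branching processes, Penrose (1996). For directed polymers, a nonrigorous variational calculation suggests that the corrections to mean-field theory are not integer powers of $1/D$, Parisi & Slanina (1997).

We determine how far $c_{d,D}$ is from its full mean-field value, with the sharp constant. We know of no earlier result of this precision for first-passage percolation in high dimension. The correction has the form found by Brunet & Derrida (1997) for fronts with a cutoff. That form was proved for branching random walks with selection or killing, Bérard & Gouéré (2010); Gantert et al. (2011), and for the noisy KPP equation, Mueller et al. (2011). We borrow from this literature the idea of confining a tilted random walk to a strip. There, the width of the strip is set by a parameter of the model. Here it is produced by the geometry of $\mathbb R^D$, and the main task is to identify it from both sides.

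## 2 The constant of the $d$-distance

Fix $d>1$, let $D\ge2$ and put $\alpha=(d-1)/D$. The cost of a path is
$$T(\mathbf x_0,\dots,\mathbf x_n)=\sum_{i=1}^n\|\mathbf x_i-\mathbf x_{i-1}\|^d .$$
Given a locally finite set $\mathbb X\subset\mathbb R^D$ of *particles*, the $d$-distance $\mathcal D_{\mathbb X}(\mathbf p,\mathbf q)$ is the infimum of the costs of paths of particles from the particle nearest to $\mathbf p$ to the one nearest to $\mathbf q$.

Let $\mathbb X_N$ be an i.i.d. sample whose density $f$ is continuous and positive on the closure of a bounded $C^1$ domain. By Groisman et al. (2022), almost surely
$$\lim_{N\to\infty}N^\alpha\mathcal D_{\mathbb X_N}(\mathbf p,\mathbf q)=c_{d,D}\inf_\Gamma\int_\Gamma f^{-\alpha},\tag{1}$$
where $\Gamma$ ranges over the rectifiable curves from $\mathbf p$ to $\mathbf q$ in that closure. The same constant appears on $D$-dimensional manifolds. Define
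$$c^*_{d,D}=\max_{u>0}\;u\left(\int_{\mathbb R^D}e^{-\|\mathbf z\|^d+uz_1}\,d\mathbf z\right)^{-\alpha}.\tag{2}$$
This is the first-birth formula for branching processes, Kingman (1975), written for a model in which each particle sees its own independent Poisson process of successors.

**Theorem 1.** *For every $d>1$ and $D\ge2$ we have $c_{d,D}\ge c^*_{d,D}$. For fixed $d$, as $D\to\infty$,*
$$c_{d,D}=c^*_{d,D}\left(1+\frac{d-1}{d+2}\cdot\frac{4\pi^2+o(1)}{(D\log D)^2}\right).\tag{3}$$

The proof is given in the supplementary material.

### 2.1 Computing the constant

In polar coordinates, the integral in (2) becomes
$$\frac{2\pi^{D/2}}d\sum_{k\ge0}\frac{\Gamma((D+2k)/d)}{k!\,\Gamma(k+D/2)}\Big(\frac u2\Big)^{2k}.$$
Thus $c^*_{d,D}$ is the maximum of an explicit function of one variable. For $d=2$ the integral is $\pi^{D/2}e^{u^2/4}$, and $c^*_{2,D}=\sqrt{2D/(\pi e)}$. By (1), the computable quantity $N^\alpha\mathcal D_{\mathbb X_N}/c^*_{d,D}$ estimates the weighted distance itself, with limiting relative bias given by (3).

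## 3 Finite distances and the origin of the correction

Let $\omega_D$ be the volume of the unit ball. Take a Poisson process $\mathbb X$ of intensity $1/\omega_D$, so that nearest neighbors are at distance about one. Its time constant is $\mu=\omega_D^\alpha c_{d,D}$.

**Theorem 2.** *Let $D\to\infty$ and $R=R_D\to\infty$ with $R\le D^2$. Then*
$$\frac{\mathcal D_{\mathbb X}(\mathbf 0,R\mathbf e_1)-\mu R}{\log R}\longrightarrow\frac d2\Big(\frac d{d-1}\Big)^{d/2-1}\qquad\text{in probability.}$$

In a sample of size $N$, macroscopic distances correspond to $R$ of order $N^{1/D}$. The theorem therefore concerns sample sizes up to roughly $D^{2D}$.

The two theorems are linked by the following heuristic. After a change of measure, the rescaled excess of a path's cost over its mean-field value is a centered random walk, with variance $\sigma^2\approx 2D/(d+2)$ per hop. About $e^H$ paths leave a given particle with excess $H$. In $m$ hops they spread over a region containing about $m^{D/2}$ particles. Once $e^H$ exceeds this number they compete for endpoints, so a geodesic cannot accumulate much more than $\frac D2\log m$ of excess in $m$ hops. This is the logarithm in Theorem 2.

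The walk needs about $H^2/\sigma^2$ hops to rise by $H$. The restriction therefore first matters when $m=D^{1+o(1)}$ and $H$ is about
$$L=\tfrac12D\log D .$$
Keeping the walk in a strip of width $L$ costs $\pi^2\sigma^2/(2L^2)$ per hop, which gives (3).

## 4 Conclusions

The constant in Fermat's principle agrees with the explicit value (2) through relative order $D^{-2}$. The first discrepancy has order $(D\log D)^{-2}$, so it is not a power of $D$, and its coefficient is explicit for every $d$. Formula (3) is asymptotic and we make no claim about its accuracy in small dimension. The next term, and the behavior when $d$ varies with $D$, remain open.

# Supplementary Material

## A The underlying random walk

Let $\nu$ be Lebesgue measure divided by $\omega_D$, and let $\mathbb X$ be a Poisson process with intensity measure $\nu$. Densities and convolutions on $\mathbb R^D$ refer to $\nu$. We write $\mathbf z=(z^\parallel,\mathbf z^\perp)\in\mathbb R\times\mathbb R^{D-1}$ and $\mu^*=\omega_D^\alpha c^*_{d,D}$. A *geodesic* is a path of distinct particles with minimal cost among paths with the same endpoints.

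Unless stated otherwise, $D$ is sufficiently large given $d$ and the other fixed parameters. Positive constants $C,c$ may depend on these parameters, but never on $D$ or on the number of steps.

### A.1 Known results

**Proposition A.1** (Howard & Newman (2001), Proposition 1.1 and Theorem 1.4). *Almost surely, any two particles are joined by a geodesic, and $\mathcal D_{\mathbb X}(\mathbf 0,\mathbf q)/\|\mathbf q\|\to\mu$ as $\mathbf q\to\infty$ in $\mathbb X$.*

**Lemma A.1** (Bobkov & Chistyakov (2014)). *The convolution of $m$ probability densities on $\mathbb R^k$, each bounded by $A$, is bounded by $(e/m)^{k/2}A$.*

This is a consequence of the sharp Young inequality. It is unchanged if Lebesgue measure is multiplied by a constant.

We also use two facts from Last & Penrose (2017). The Harris inequality says that bounded decreasing functions of $\mathbb X$ are nonnegatively correlated. The Mecke formula says that, for $\Psi\ge0$ and summing over tuples $\mathbf x=(\mathbf x_0,\dots,\mathbf x_n)$ of distinct particles,
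$$\mathbb E\sum_{\mathbf x}\Psi(\mathbf x,\mathbb X)=\int\mathbb E\,\Psi(\mathbf x,\mathbb X\cup\mathbf x)\,d\nu^{n+1}(\mathbf x).\tag{4}$$

### A.2 The mean-field bound

For $\beta>0$ and $\lambda\in\mathbb R$ let
$$F(\beta,\lambda)=\log\int e^{-\beta\|\mathbf z\|^d+\lambda z^\parallel}\,d\nu(\mathbf z).$$
This function is smooth, convex, even in $\lambda$, and strictly increasing in $\lambda\ge0$. Scaling gives $F(s^d,su)=F(1,u)-D\log s$. Hence
$$\mu^*=\max_{u>0}ue^{-\alpha F(1,u)}=\max\{\lambda/\beta:\ F(\beta,\lambda)\le0\}.$$
The maximum exists because $ue^{-\alpha F(1,u)}$ tends to zero at $0$ and at $\infty$. From now on $(\beta,\lambda)$ denotes a maximizer.

**Lemma A.2.** *Let $D\ge2$ and $t>0$. Suppose that almost surely only finitely many geodesics satisfy $\|\mathbf x_0\|\le1$ and $T(\mathbf x_0,\dots,\mathbf x_n)\le t(\mathbf x_n-\mathbf x_0)^\parallel$. Then $\mu\ge t$. In particular, $\mu\ge\mu^*$.*

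*Proof.* With positive probability the particle nearest to the origin lies in the unit ball. Choose particles $\mathbf q_k$ with $\|\mathbf q_k^\perp\|\le1$ and $q_k^\parallel\to\infty$. On that event, $\mathcal D_{\mathbb X}(\mathbf 0,\mathbf q_k)>t(q_k^\parallel-1)$ for large $k$. Proposition A.1 gives $\mu\ge t$.

If $t<\mu^*$, then by (4) and the exponential Markov inequality the expected number of such geodesics is at most $\sum_ne^{nF(\beta,t\beta)}$. This is finite because $t\beta<\lambda$. $\square$

This proves the first assertion of Theorem 1.

### A.3 The step distribution

Put $V(\mathbf z)=\beta\|\mathbf z\|^d-\lambda z^\parallel$, so that
$$\sum_{i=1}^nV(\mathbf x_i-\mathbf x_{i-1})=\beta\,T(\mathbf x_0,\dots,\mathbf x_n)-\lambda(\mathbf x_n-\mathbf x_0)^\parallel.\tag{5}$$
We have $F(t\beta,t\lambda)\ge0$ for every $t>0$, since otherwise the ratio $\lambda/\beta$ could be increased. So this function of $t$ and its derivative both vanish at $t=1$. That is, $g=e^{-V}$ is a probability density, and $\mathbb EV(\mathbf Z)=0$ when $\mathbf Z$ has density $g$.

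Let $\mathbf Z_i$ be independent copies of $\mathbf Z$, and set $S_n=\sum_{i\le n}V(\mathbf Z_i)$ and $\sigma^2=\mathbb EV(\mathbf Z)^2$. For $\Psi\ge0$,
$$\int\Psi\,d\nu^n=\mathbb E\big[e^{S_n}\Psi(\mathbf Z_1,\dots,\mathbf Z_n)\big].\tag{6}$$

**Lemma A.3.** *Let $x_*=(d-1)^{-1/2}$ and $b_*=\frac1d\big(\frac d{d-1}\big)^{1-d/2}$.*

*(i) As $D\to\infty$, we have $\beta/D\to b_*$, $\lambda/D\to x_*$ and $\sigma^2/D\to2/(d+2)$. Moreover $\mathbb EV(\mathbf Z)^4\le CD^2$ and $g\le e^{CD}$.*

*(ii) We have $\mathbb Ee^{\theta V(\mathbf Z)}\le e^{CD\theta^2}$ for $|\theta|\le1/2$. Also, $\mathbb Ee^{sZ^\parallel}\le e^{Cs}$ for $0\le s\le1$, and $\mathbb Ee^{-sZ^\parallel}\le1$ for $0\le s\le2\lambda$.*

*(iii) There is $\delta=\delta_D\to0$, with $\delta\ge1/D$, such that the set*
$$G=\{\mathbf z:\ |z^\parallel-x_*|\le\delta,\ 1-\delta\le\|\mathbf z^\perp\|\le1+\delta\}$$
*satisfies $\mathbb P(\mathbf Z\notin G)\le D^{-3}$ and $\sup_G|V|=o(D)$.*

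*Proof.* Put $D'=D-2$. In the coordinates $x=z^\parallel$, $y=\|\mathbf z^\perp\|$, the measure $\nu$ is a constant $e^{o(D)}$ times $y^{D'}dx\,dy$. Thus
$$F(D'b,D'l)=o(D)+\log\iint_{y>0}e^{-D'U_{b,l}}\,dx\,dy,\qquad U_{b,l}=b(x^2+y^2)^{d/2}-lx-\log y .$$
The function $U_{b,l}$ has positive definite Hessian and tends to infinity at infinity and as $y\downarrow0$. Laplace's method therefore applies, locally uniformly in $(b,l)$, and has two consequences. First, $F(D'b,D'l)/D'\to\Phi(b,l):=-\min U_{b,l}$. Second, under the law proportional to $e^{-D'U_{b,l}}$, the deviation from the minimizer, multiplied by $\sqrt D$, converges with all moments to a centered Gaussian whose covariance is the inverse Hessian.

If $\Phi(b,l)\le0$, then $U_{b,l}(x_*,1)\ge0$, which says
$$l/b\le(1+x_*^2)^{d/2}/x_*=x_*/b_* .$$
Equality forces $(x_*,1)$ to be a critical point of $U_{b,l}$, and this gives $(b,l)=(b_*,x_*)$. Conversely, for this pair both $U$ and $\nabla U$ vanish at $(x_*,1)$. So $(b_*,x_*)$ is the unique maximizer of $l/b$ on $\{\Phi\le0\}$.

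Since $\partial_l\Phi(b_*,x_*)=x_*>0$, the convex sets $\{(b,l):F(D'b,D'l)\le0\}$ contain points $w_D\to(b_*,x_*)$. Suppose that $(\beta,\lambda)/D'$ stays outside a small circle around $(b_*,x_*)$ along a subsequence. The segment joining it to $w_D$ meets the circle at a point of the convex set whose ratio $l/b$ is at least that of $w_D$. A limit of these points contradicts uniqueness. This proves the first two limits, and $g\le e^{CD}$ follows.

For $(b,l)=(\beta,\lambda)/D'$ we have $V/D'=U_{b,l}+\log y$. The gradient of this function at the minimizer of $U_{b,l}$ tends to $(0,1)$. The Hessian of $U_{b,l}$ there tends to
$$\frac1d\begin{pmatrix}2(d-1)&(d-2)\sqrt{d-1}\\(d-2)\sqrt{d-1}&d^2-d+2\end{pmatrix},$$
whose inverse has lower right entry $2/(d+2)$. As $V(\mathbf Z)$ is centered, $V(\mathbf Z)/\sqrt D$ converges with all moments to $N(0,2/(d+2))$. This completes (i).

The function $\log\mathbb Ee^{\theta V(\mathbf Z)}=F((1-\theta)\beta,(1-\theta)\lambda)$ vanishes at $0$ together with its derivative. Its second derivative is the variance of $V$ under one of the laws above, with $(b,l)$ in a fixed compact set, so it is at most $CD$. Similarly, $\log\mathbb Ee^{sZ^\parallel}=F(\beta,\lambda+s)$ has bounded derivative on $[0,1]$. It is nonpositive on $[-2\lambda,0]$ by evenness and monotonicity. This proves (ii).

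For (iii), let $\delta$ be $D^{-1/4}$ plus the distance from the minimizer to $(x_*,1)$, and apply Markov's inequality with the sixteenth moment. Finally, $\sup_G|V|/D\to|U_{b_*,x_*}(x_*,1)|=0$. $\square$

Recall that $L=\frac12D\log D$. By (i),
$$\tau:=\frac{\pi^2\sigma^2}{2L^2\lambda x_*}\sim\frac{d-1}{d+2}\cdot\frac{4\pi^2}{(D\log D)^2}.$$
So (3) is the statement that $\mu/\mu^*=1+(1+o(1))\tau$.

We will use the *invariance principle* for triangular arrays in the following form. Fix $K>0$, let $cD\le H\le CD\log D$, and put $M=\lceil KH^2/\sigma^2\rceil$. Then the linear interpolation of the points $(Ki/M,S_i/H)$, $0\le i\le M$, converges in law to a standard Brownian motion $(B_t)_{t\le K}$. Lyapunov's condition holds because $M\,\mathbb EV(\mathbf Z)^4/H^4\le C/M\to0$.

### A.4 Transversal displacements

We call $(Z_i^\parallel,\|\mathbf Z_i^\perp\|)_i$ the *radial data*. They determine $S$. Conditionally on them, the vectors $\mathbf Z_i^\perp$ are independent and uniform on spheres.

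**Lemma A.4.** *Let $\mathbf w$ be a sum of $m\ge1$ independent vectors, each uniform on a centered sphere of $\mathbb R^{D-1}$ with radius in $[1-\delta,1+\delta]$. Then, for $r>0$,*
$$\mathbb P(\|\mathbf w\|^2>4m)\le e^{-D/2},\qquad\sup_{\mathbf v}\mathbb P(\|\mathbf w-\mathbf v\|\le r)\le CD^3r^6m^{-3}.$$
*If $m=2$, then also $\mathbb P(\|\mathbf w\|<1)\le e^{-D/9}$.*

*Proof.* A uniform unit vector $\mathbf u$ satisfies $\mathbb Ee^{\langle\xi,\mathbf u\rangle}\le e^{\|\xi\|^2/(2(D-1))}$. Therefore $\mathbb Ee^{\langle\xi,\mathbf w\rangle}\le e^{s^2\|\xi\|^2/2}$, where $s^2=m(1+\delta)^2/(D-1)$. Averaging over a Gaussian $\xi$ gives $\mathbb Ee^{\|\mathbf w\|^2/(4s^2)}\le2^{(D-1)/2}$, and the first bound follows by Markov's inequality.

The projection of each summand on six coordinates has Lebesgue density at most $CD^3$. Lemma A.1 in $\mathbb R^6$ gives the second bound.

If $m=2$ and $\|\mathbf w\|<1$, the cosine of the angle between the summands is at most $-1/2+o(1)$. By the first inequality of this proof, that has probability at most $e^{-D/8+o(D)}$. $\square$

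## B Upper bound: existence of cheap paths

Fix $0<\varepsilon\le1/100$. In this section $H$ is either $\varepsilon D$ or $(1-3\varepsilon)L$, and
$$a=(1+2\varepsilon)\frac{\pi^2\sigma^2}{2H^2},\qquad r_0=e^{3H/(D-1)},\qquad G_0=\{\mathbf z:\ |z^\parallel-x_*|\le\delta,\ \|\mathbf z^\perp\|\le r_0\}.$$
Note that $r_0\le D^2$ and $\nu(G_0)\ge e^{3H}/D$.

**Proposition B.1.** *For $D\ge D_0(d,\varepsilon)$ and every $n\ge1$, with probability at least $1-\exp(-e^{\varepsilon D/2})$ there are particles $\mathbf x_0,\dots,\mathbf x_n$ with $\mathbf x_0\in G_0$, all steps $\mathbf x_i-\mathbf x_{i-1}$ in $G$, and*
$$\sum_{i=1}^nV(\mathbf x_i-\mathbf x_{i-1})\le an+H,\qquad\|\mathbf x_n^\perp\|^2\le(1+2\varepsilon)(r_0^2+n).$$

We construct a law on such paths and bound the overlap of two paths, in the spirit of the second moment argument of Cox & Durrett (1983).

### B.1 A walk confined to a strip

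The eigenfunction expansion for Brownian motion in an interval gives, as $K\to\infty$,
$$\mathbb P\Big(\max_{t\le K}|B_t|<\tfrac12,\ 0<B_K<\varepsilon\Big)=e^{-(\pi^2/2+o(1))K}.$$
Fix $K$ for which this exceeds $2e^{-(1+\varepsilon)\pi^2K/2}$. Set
$$M=\lceil KH^2/\sigma^2\rceil,\qquad m_0=\lfloor D/\log^2D\rfloor,\qquad\gamma=(1+\varepsilon)\frac{\pi^2\sigma^2}{2H^2},\qquad W_i=S_i-ai .$$
Then $m_0\le M\le CD\log^2D$, $\gamma M\le aM\le C$, and $a-\gamma\ge c/(D\log^2D)$.

Let $E^\pm$ be the event that the following three conditions hold:

1. $\mathbf Z_1,\dots,\mathbf Z_M\in G$.
2. $|W_i|\le H/2$ for $i\le M$, and $0\le\pm W_M\le\varepsilon H$.
3. $W_j-W_i\le\varepsilon D$ whenever $0\le i\le j\le M$ and $j-i\le m_0$.

The first fails with probability at most $MD^{-3}$. By Lemma A.3(ii), the third fails with probability at most $M^2e^{-cD/m_0}$. Both bounds tend to zero. The invariance principle applies to the second condition, because $aM/H\to0$. Therefore
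$$\mathbb P(E^\pm)\ge e^{-\gamma M}.\tag{7}$$

Define a law $Q$ on paths $(\mathbf X_0,\mathbf X_1,\dots)$ as follows. The point $\mathbf X_0$ is uniform in $G_0$ and independent of the steps. The steps are drawn in successive blocks of length $M$, and $S$ and $W$ are computed from them as before. A block has the law of $(\mathbf Z_1,\dots,\mathbf Z_M)$ conditioned on $E^+$ if the current value of $W$ is nonpositive, and conditioned on $E^-$ otherwise.

At the ends of blocks we have $|W|\le\varepsilon H$. Hence, under $Q$,
$$|W_i|\le(\tfrac12+\varepsilon)H\ \text{ for all }i,\qquad W_j-W_i\le2\varepsilon D\ \text{ for }0\le j-i\le m_0.\tag{8}$$
The conditioning involves only the radial data. Given those data, the transversal parts of the steps are still independent and uniform on spheres.

### B.2 Overlap of two paths

Let $\varphi$ be the density of $(\mathbf X_0,\dots,\mathbf X_n)$ under $Q$, and let $\varphi_J$ be the density of $\mathbf X_J=(\mathbf X_j)_{j\in J}$. Let $\bar g$ be the density of $\mathbf Z$ conditioned on $G$. By Lemma A.3(iii), $\bar g\le(1+2D^{-3})e^{-V}$ and $\|\bar g\|_\infty=e^{o(D)}$.

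**Lemma B.1.** *Let $J=\{j_0<\dots<j_k\}$ and $m_l=j_l-j_{l-1}$. Then*
$$\varphi_J(\mathbf y_0,\dots,\mathbf y_k)\le\frac{D^Ce^{-3H}}{(1+j_0)^3}\prod_{l=1}^k\psi_{m_l}(\mathbf y_l-\mathbf y_{l-1}),$$
*where $\psi_1=e^\gamma\bar g$, $\ \psi_m=C\bar g^{*m}$ for $2\le m\le m_0$, and $\psi_m=D^Cm^{-3}\|\bar g^{*m_0}\|_\infty$ for $m>m_0$.*

*Proof.* Call $(j_{l-1},j_l]$ the $l$-th gap. Mark every block that contains one of the last $\min(m_l,m_0)$ steps of some gap. Let $Q'$ be defined like $Q$, except that the steps in marked blocks are drawn from $\bar g$, independently of the past. By (7), $Q\le e^{\gamma s}Q'$, where $s$ is the number of steps in marked blocks.

The index of each such step is within distance $2M$ of $J$. So there are at most $\min(m_l,4M+1)$ of them in the $l$-th gap, and at most $4M+1$ outside the gaps. Thus $e^{\gamma s}$ is bounded by a factor $e^\gamma$ for each gap of length one, a factor $C$ for each other gap, and one further factor $C$.

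Under $Q'$, condition on the path up to time $j_{l-1}$. If $m_l\le m_0$, the displacement across the $l$-th gap has density $\bar g^{*m_l}$. If $m_l>m_0$, the sum of the last $m_0$ steps is independent of the earlier steps, has density $\bar g^{*m_0}$, and has transversal norm at most $2m_0$. Apply Lemma A.4 to the other $m_l-m_0$ steps, given the radial data. The density of the displacement is then at most
$$\|\bar g^{*m_0}\|_\infty\,CD^3m_0^6(m_l-m_0)^{-3}\le D^Cm_l^{-3}\|\bar g^{*m_0}\|_\infty .$$
The same argument, with $\mathbf X_0$ in place of the last $m_0$ steps, bounds the density of $\mathbf X_{j_0}$ by $D^Ce^{-3H}(1+j_0)^{-3}$. Multiplying the conditional densities gives the claim. $\square$

**Lemma B.2.** *Let $\Delta=\sum_{I,J}\mathbb E_Q[\varphi_J(\mathbf X_I)]$, where the sum is over nonempty $I,J\subset\{0,\dots,n\}$ of equal size. Then $\Delta\le e^{-H}$ for every $n$.*

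*Proof.* Write $J$ as above, $I=\{i_0<\dots<i_k\}$ and $m_l'=i_l-i_{l-1}$. The parallel coordinates of $\mathbf X_0$ and of all steps are within $\delta$ of $x_*$. So a term vanishes unless $(i_0+1)/(j_0+1)$ and all ratios $m'_l/m_l$ lie in $(2/3,3/2)$. In particular $m_l'=m_l$ if $m_l\le2$, and $m'_l\le m_0$ if $m_l\le m_0/2$. Given $J$, there are at most $2(1+j_0)$ choices of $i_0$ and at most $2m_l$ choices of $m_l'$.

Apply Lemma B.1. The factors from gaps of length one can be rewritten by telescoping:
$$\prod_{l:\,m_l=1}e^{a-V(\mathbf X_{i_l}-\mathbf X_{i_{l-1}})}=e^{W_{i_0}-W_{i_k}}\prod_{l:\,m_l\ge2}e^{W_{i_l}-W_{i_{l-1}}}.$$
By (8), each factor on the right is at most $e^{(1+2\varepsilon)H}$, and those with $m_l\le m_0/2$ are at most $e^{2\varepsilon D}$.

For $m\ge3$, Lemma A.1 gives $\bar g^{*m}\le e^{o(D)}(e/m)^{D/2}$. Gaps of length two need another argument. We always have $\bar g^{*2}(\mathbf w)\le e^{o(D)}$. If $\|\mathbf w^\perp\|\ge1$, the set $G\cap(\mathbf w-G)$ lies in a cylinder of height $2\delta$ and radius $((1+\delta)^2-1/4)^{1/2}$, so that
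$$\bar g^{*2}(\mathbf w)\le e^{o(D)}(3/4)^{D/2}.$$
By the last part of Lemma A.4, the conditional mean of $\bar g^{*2}(\mathbf X_{i+2}-\mathbf X_i)$ given the radial data is therefore at most $e^{-D/9+o(D)}$. These factors are conditionally independent for different gaps.

Altogether,
$$\mathbb E_Q[\varphi_J(\mathbf X_I)]\le\frac{D^Ce^{-(2-2\varepsilon)H}}{(1+j_0)^3}\prod_{l=1}^kw_{m_l},$$
where $w_1=(1+2D^{-3})e^{\gamma-a}\le1-D^{-2}$ and, with $o(D)$ uniform in $m$,
$$w_m=e^{o(D)}\times\begin{cases}e^{2\varepsilon D-D/9},&m=2,\\ e^{2\varepsilon D}(e/3)^{D/2},&3\le m\le m_0/2,\\ e^{(1+2\varepsilon)H}(2e/m_0)^{D/2}\,m^{-3},&m>m_0/2.\end{cases}$$
In the first two cases we use $2\varepsilon\le0.02$ and $\frac12\log(3/e)>0.049$. The last case is the one that restricts the width of the strip: there $(2e/m_0)^{D/2}=e^{-(1-o(1))L}$, while $(1+2\varepsilon)H\le(1-\varepsilon)L$. It follows that $\sum_{m\ge2}2mw_m\le e^{-D/50}$. Summing over $I$ and $J$,
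$$\Delta\le D^Ce^{-(2-2\varepsilon)H}\sum_{j_0\ge0}\frac2{(1+j_0)^2}\sum_{k\ge0}\big(1-D^{-2}+e^{-D/50}\big)^k\le e^{-H}.\qquad\square$$

*Proof of Proposition B.1.* We follow the argument of Janson (1990). Let $\tilde\varphi$ be $\varphi$ restricted to the paths described in the proposition, and put $\ell=\int\tilde\varphi\,d\nu^{n+1}$. By (8), only the bound on $\|\mathbf x_n^\perp\|$ can fail under $Q$. Since $\mathbb E_Q\|\mathbf X_n^\perp\|^2\le(1+\delta)^2(r_0^2+n)$, Markov's inequality gives $\ell\ge\varepsilon$.

Let $Y=Y(\mathbb X)$ be the sum of $\tilde\varphi$ over all tuples of distinct particles. Write $Y(\mathbb X\cup\mathbf x)=Y+Y_{\mathbf x}$, where $Y_{\mathbf x}$ collects the tuples that use a point of $\mathbf x$. Both terms are increasing functions of $\mathbb X$. The parallel coordinate increases along our paths, so two of them visit their common points in the same order. Hence (4) gives $\mathbb EY_{\mathbf x}\le\sum_{I,J}\varphi_J(\mathbf x_I)$, and so $\int\tilde\varphi(\mathbf x)\,\mathbb EY_{\mathbf x}\,d\nu^{n+1}\le\Delta$.

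For $s\ge0$, by (4) and the Harris and Jensen inequalities,
$$\mathbb E[Ye^{-sY}]=\int\tilde\varphi(\mathbf x)\,\mathbb E\big[e^{-sY}e^{-sY_{\mathbf x}}\big]\,d\nu^{n+1}\ge\mathbb E[e^{-sY}]\;\ell e^{-s\Delta/\ell}.$$
Divide by $\mathbb Ee^{-sY}$ and integrate over $s\in(0,\infty)$. We obtain
$$-\log\mathbb P(Y=0)\ge\ell^2/\Delta\ge\varepsilon^2e^H\ge e^{\varepsilon D/2}.\qquad\square$$

*Proof of the upper bound in (3).* Take $H=(1-3\varepsilon)L$ and fix a large $D$. With probability at least $1/2$, the path of Proposition B.1 exists for infinitely many $n$. It satisfies $(\mathbf x_n-\mathbf x_0)^\parallel\ge n(x_*-\delta)$. By (5),
$$\beta\,T(\mathbf x_0,\dots,\mathbf x_n)\le\Big(\lambda+\frac a{x_*-\delta}\Big)\|\mathbf x_n-\mathbf x_0\|+H .$$
The starting point lies in the bounded set $G_0$, so Proposition A.1 yields
$$\frac\mu{\mu^*}\le1+\frac a{\lambda(x_*-\delta)}=1+\frac{1+2\varepsilon+o(1)}{(1-3\varepsilon)^2}\,\tau .$$
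Let $D\to\infty$ and then $\varepsilon\to0$. $\square$

## C Paths between two given points

Proposition B.1 leaves the endpoint free. To reach a prescribed point we apply it repeatedly, correcting the direction each time.

**Proposition C.1.** *For every $\eta>0$ there is $C=C(d,\eta)$ with the following property. Let $1\le R=\|\mathbf p-\mathbf q\|\le D^2$. With probability $1-o(1)$, uniformly in $\mathbf p$ and $\mathbf q$, there is a path from $\mathbf p$ to $\mathbf q$ with*
$$\beta T\le\lambda R+(1+\eta)\frac D2\log R+CD .$$
*Its steps have length at most $C$, and its intermediate points are particles within distance $2R$ of $\mathbf q$.*

*Proof.* Here the constants in $O(\cdot)$ depend only on $d$. It suffices to take $\eta$ small and obtain the factor $1+O(\eta)$. Use Proposition B.1 with $\varepsilon=\eta^2$ and $H=\varepsilon D$. Then $r_0=1+O(\eta^2)$, $\ V\le O(\eta^2D)$ on $G_0$, and $a\le C/D$.

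Consider a point $\mathbf u$ with $\rho=\|\mathbf u-\mathbf q\|\in[\eta^{-2},R]$. Take coordinates with origin $\mathbf u$ and first axis pointing to $\mathbf q$. Call $\mathbf u$ *open* if the path of Proposition B.1 exists in these coordinates with $n+1=\lfloor\eta\rho\rfloor$. By (4), all points of $\mathbb X\cup\{\mathbf p\}$ in this range of distances are open, except with probability at most
$$(1+R^D)\exp(-e^{\varepsilon D/2})=o(1).$$

From an open point $\mathbf u$, follow $\mathbf u,\mathbf x_0,\dots,\mathbf x_n$, and put $\rho'=\|\mathbf x_n-\mathbf q\|$. The parallel displacement is $s=(1+O(\eta))x_*\eta\rho$. The squared transversal displacement is at most $(1+O(\eta))\eta\rho$. By Pythagoras,
$$\rho-s\le\rho'\le\rho-s+(1+O(\eta))\frac\eta2 .$$
In particular $n=O(\rho-\rho')$ and $\log(\rho/\rho')=(1+O(\eta))x_*\eta$. By (5) and $\lambda\sim x_*D$, the cost of this stage satisfies
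$$\begin{aligned}\beta T&\le\lambda s+an+O(\eta^2D)\\&\le(\lambda+O(a))(\rho-\rho')+(1+O(\eta))\frac D2\,x_*\eta\\&=(\lambda+O(a))(\rho-\rho')+(1+O(\eta))\frac D2\log\frac\rho{\rho'} .\end{aligned}$$
The stage has length $O(\eta\rho)$, so it stays within $2R$ of $\mathbf q$, and $\rho'\ge\rho/2\ge1$.

Start from $\mathbf p$ and repeat until the distance to $\mathbf q$ is below $\eta^{-2}$. Then jump to $\mathbf q$, which adds at most $CD$ to $\beta T$. The bounds for the stages telescope, and $aR\le CD$. $\square$

*Proof of Theorem 2.* By Lemma A.2 and Section B, $0\le(\mu-\mu^*)R\to0$. The limit in the theorem equals $1/(2b_*)=\lim D/(2\beta)$. With probability tending to one, the particles nearest to $\mathbf 0$ and $R\mathbf e_1$ are within distance $2$ of these points. Moving the endpoints of the path in Proposition C.1 to those particles changes its cost by at most $C$. This gives the upper bound.

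For the lower bound let $h=\frac D2\log R-AD$, with $A>0$ to be chosen. Count the paths of distinct particles with
$$\|\mathbf x_0\|\le2,\qquad\|\mathbf x_n-R\mathbf e_1\|\le2,\qquad\beta T\le\lambda R+h .$$
By Hölder's inequality they satisfy $(R-4)^dn^{1-d}\le T\le CR$, so $n\ge cR$. By (5), the sum of $V$ along them is at most $h+4\lambda$. By (4), (6) and Lemma A.1, their expected number is at most
$$4^De^{h+4\lambda}\sum_{n\ge cR}\|g^{*n}\|_\infty\le e^{h+CD}R^{1-D/2}\le D^2e^{(C-A)D},$$
where $C$ does not depend on $A$. This tends to zero for $A>C$. $\square$

## D Lower bound: counting geodesics

**Proposition D.1.** *For every $\varepsilon\in(0,1)$ and all large $D$,*
$$\frac\mu{\mu^*}\ge1+\frac{1-\varepsilon}{(1+2\varepsilon)^4}\,\tau .$$

We now choose the parameters as follows:
$$H=(1+2\varepsilon)L,\qquad\zeta=\frac\pi{1+2\varepsilon},\qquad\kappa=\zeta\cot(\zeta\varepsilon)>0,\qquad v=(1-\varepsilon)\frac{\zeta^2\sigma^2}{2H^2x_*}.$$
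The proposition says that $\mu\ge(\lambda+v)/\beta$. Fix $K$ with $e^{\kappa-\varepsilon\zeta^2K/2}\le1/4$, and put $M=\lceil KH^2/\sigma^2\rceil\le CD\log^2D$.

Given a path $(\mathbf x_0,\dots,\mathbf x_n)$, write $S_i$ for the sum of $V$ over its first $i$ steps. Divide it into $\lfloor n/M\rfloor$ blocks of $M$ steps and a remainder. Let $\xi_k$ be the parallel displacement of block $k$, and let $\xi_k^-=\max(-\xi_k,0)$.

A block is *regular* if all its steps lie in $G$ and $\|(\mathbf x_j-\mathbf x_i)^\perp\|^2\le4(j-i)$ for all $i<j$ in the block. It is *steep* if it is regular and $S_j-S_i>H$ for some $i<j$ in the block. The first lemma shows that steep blocks can usually be bypassed at lower cost.

**Lemma D.1.** *Fix $\chi\in(0,1)$. For large $D$, every deterministic path $\mathbf x$ satisfies*
$$\mathbb P(\mathbf x\text{ is a geodesic of }\mathbb X\cup\mathbf x)\le\prod_k\chi^{\,\mathbb 1\{\text{block }k\text{ is steep}\}-\lceil\xi_k^-\rceil}.$$

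*Proof.* In a steep block choose $i<j$ with $S_j-S_i>H$, and put $\mathbf w=\mathbf x_j-\mathbf x_i$. Since $V=o(D)$ on $G$, we have $j-i\ge\log D$. Hence $1\le\|\mathbf w\|\le CM$. Regularity gives $\|\mathbf w\|-w^\parallel\le\|\mathbf w^\perp\|^2/(2w^\parallel)\le C$. By (5),
$$\beta\,T(\mathbf x_i,\dots,\mathbf x_j)>\lambda\|\mathbf w\|+(1+2\varepsilon)L-CD .$$
Proposition C.1 with $\eta=\varepsilon$ provides a path from $\mathbf x_i$ to $\mathbf x_j$ with $\beta T\le\lambda\|\mathbf w\|+(1+\varepsilon+o(1))L$, which is strictly cheaper. So $\mathbf x$ can be a geodesic only if that path fails to exist. This failure has probability at most some $\chi_D\to0$. It depends only on the particles within distance $C_1M$ of the start of the block, for a constant $C_1$.

To obtain independence we must allow for backtracking. Let $\Lambda_k$ be the largest parallel coordinate of the starting points of blocks $1,\dots,k$, minus that of block $k$. Then $\Lambda_1=0$ and $\Lambda_{k+1}=\max(\Lambda_k-\xi_k,0)$. A regular block has $\xi_k\ge x_*M/2\ge1$. So $\lceil\Lambda\rceil$ drops by at least one across each regular block with $\Lambda_k>0$, and it rises by at most $\lceil\xi_k^-\rceil$ across any block. Hence the number $s$ of steep blocks with $\Lambda_k=0$ satisfies
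$$s\ge\#\{\text{steep blocks}\}-\sum_k\lceil\xi_k^-\rceil .$$

The starting points of these $s$ blocks advance by at least $x_*M/2$ from one to the next. Keep one in every $C_2=\lceil4C_1/x_*\rceil+1$ of them, beginning with the first. The associated balls are disjoint, so the failures are independent. The probability in the lemma is thus at most $\chi_D^{s/C_2}\le\chi^s$. $\square$

The second lemma gives the price of avoiding steep blocks.

**Lemma D.2.** *We have*
$$\mathbb E\big[e^{\kappa B_K};\ B_t-B_s\le1\text{ for all }0\le s\le t\le K\big]\le e^{\kappa-\zeta^2K/2}.$$

*Proof.* Let $\underline B_t=\min_{s\le t}B_s$ and $h(y)=\sin(\zeta(y+\varepsilon))$. Then $h''=-\zeta^2h$, $\ h'(0)=\kappa h(0)$, and $h\ge h(0)>0$ on $[0,1]$. By Itô's formula,
$$e^{\kappa\underline B_t+\zeta^2t/2}\,h(B_t-\underline B_t)$$
is a bounded martingale on $[0,K]$. Stop it when $B-\underline B$ first exceeds $1$. The stopped martingale is positive and has mean $h(0)$. So the expectation of $e^{\kappa\underline B_K}$ on the stated event is at most $e^{-\zeta^2K/2}$. On that event, $B_K\le\underline B_K+1$. $\square$

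*Proof of Proposition D.1.* Let $N_n$ count the geodesics with $n$ steps that satisfy $\|\mathbf x_0\|\le1$ and $S_n\le v(\mathbf x_n-\mathbf x_0)^\parallel$. By (5) and Lemma A.2, it suffices to show that $\sum_n\mathbb EN_n<\infty$.

Put $\theta=\kappa/H\in(0,1)$. For the walk with independent steps $\mathbf Z_i$, define
$$\Xi_n=\exp\Big(\theta S_n+(1-\theta)v\sum_{i\le n}Z_i^\parallel\Big).$$
For the paths being counted, $e^{S_n}\le\Xi_n$. By (4), (6), Lemma D.1 and the independence of the blocks,
$$\mathbb EN_n\le\varrho^{\lfloor n/M\rfloor}\max_{j<M}\mathbb E\,\Xi_j,\qquad\varrho=\mathbb E\Big[\Xi_M\,\chi^{\,\mathbb 1\{\text{block }1\text{ is steep}\}-\lceil\xi_1^-\rceil}\Big].$$
Both $MD\theta^2$ and $Mv$ are bounded. Lemma A.3(ii) and Cauchy–Schwarz therefore give $\mathbb E\,\Xi_j^2\le C_3^2$ for $j\le M$, with $C_3=C_3(d,\varepsilon)\ge1$. Choose $\chi=1/(4C_3)$, and split $\varrho$ according to the type of the block.

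*Irregular blocks.* By Lemmas A.3(iii) and A.4, their probability is at most $MD^{-3}+M^2e^{-D/2}=o(1)$. Once $4\log(1/\chi)\le2\lambda$, Lemma A.3(ii) gives
$$\mathbb E\chi^{-4\lceil\xi_1^-\rceil}\le\chi^{-4}\big(1+\mathbb E\chi^{4\xi_1}\big)\le2\chi^{-4}.$$
By Hölder's inequality with exponents $2,4,4$, their contribution is $o(1)$.

*Steep blocks.* Here $\xi_1^-=0$, so the contribution is at most $\chi C_3=1/4$.

*Regular blocks that are not steep.* Here $\xi_1^-=0$ and $v\xi_1\le(1-\varepsilon)\zeta^2K/2+o(1)$. Also $(S_j-S_i)/H\le1$ for all $i<j\le M$, which is a closed condition on the interpolated walk. The variables $e^{\theta S_M}=e^{\kappa S_M/H}$ are bounded in $L^2$. By the invariance principle and Lemma D.2, the contribution is at most
$$e^{(1-\varepsilon)\zeta^2K/2}\,e^{\kappa-\zeta^2K/2}+o(1)\le\tfrac14+o(1).$$

Thus $\varrho\le3/4$ for large $D$, and the series converges. $\square$

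Letting $\varepsilon\to0$ in Proposition D.1 gives the lower bound in (3). Together with Lemma A.2 and Section B, this proves Theorem 1.
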